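# Optimal Linear Sketches for the Fixed Effects of High-Dimensional Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching algorithms for linear mixed models (LMMs) replace the $n\times p$ covariate matrix by a random projection with fewer columns. Tan, Roche, Zhou and Mukherjee state a relative error of order $\epsilon\,\kappa(\Phi)\kappa(\Gamma)$ for the resulting fixed effects, where $\Phi$ is the prior covariance and $\Gamma$ the posterior precision. The best later projections store about $nd/\epsilon^2$ numbers, where $d$ is the effective dimension. We present a linear sketch with error $\epsilon\sqrt{\kappa(\Phi)\kappa(\Gamma)}$ that stores $O((d+q)d/\epsilon^2)$ numbers for $q$ random effects, independently of both $n$ and $p$. The estimator builds its kernel from two independent noisy reconstructions of the projected data. We also prove a matching lower bound: for an isotropic prior and $\kappa(\Gamma)\le\kappa$, a dual estimator with relative error $\epsilon$ needs $\Theta(d\min\{n,q+\kappa d\}/\epsilon^2)$ linear measurements.

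## 1 Introduction

LMMs are a standard model for regression with dependent observations. In applications such as genetics the number of covariates $p$ far exceeds the sample size $n$, and sketching the covariates reduces the cost of fitting [TRZM18, BBD+24]. Following [LDFU13], Tan et al. [TRZM18] apply a subsampled randomized Hadamard transform (SRHT) that keeps $\tilde O(r/\epsilon^2)$ columns of a rank-$r$ matrix. For $p>n$, their main theorem states that the approximate fixed effects satisfy

$$\frac{\|\hat\beta'-\hat\beta\|}{\|\hat\beta\|}\le\frac{\epsilon(1+\sqrt{2/3}\,\epsilon)}{1-\epsilon}\,\kappa(\Phi)\kappa(\Gamma).\tag{1}$$

Their estimator needs a correction for this to hold (§2).

Stronger results are available for ridge regression. Dual recovery gives relative error without the factor $\kappa(\Gamma)$ [ZMJ+13, CLL+15], and $O(n\log n+n/\epsilon^2)$ columns of a sparse projection suffice [KW22]. The rank can be replaced by the effective dimension $d$ [ACW17, CYD18], and $\tilde O(d/\epsilon^2)$ sampled columns give a purely relative bound [MLD26]. In proportional asymptotics, shifted regularization remains usable at widths below $d$ [LPJ+24, SSZ26].

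A projection retains all $n$ rows, however, and we show that every estimator based on one oblivious projection stores $\Omega(nd/\epsilon^2)$ numbers in the worst case. Projecting on both sides, as in the iterative solver of [WLM+17], removes $n$, but its one-shot analysis costs $d^2/\epsilon^4$. Frequent Directions [SP21] is nonlinear and also keeps full-length vectors.

Our algorithm rests on two ideas. The first is that a two-sided projection need not be stored accurately. After a low-rank part is removed, the remainder can be compressed until its reconstruction error has constant spectral norm. That error is isotropic, and the fixed effects respond to only about $d$ of its directions. The second idea is to multiply two independent reconstructions. The resulting kernel is unbiased and can be inverted directly.

The closest precedent for the first idea is due to Bakshi and Tang [BT24]. They combine two-sided importance sampling with fresh entrywise samples to apply a matrix polynomial at a cost proportional to $\epsilon^{-2}$. Their sampling depends on the data, and their cost grows with the fourth power of the Frobenius norm and a power of the degree. Our iterative variant adapts their scheme to linear sketches. Removing a low-rank part before randomizing is the principle of Hutch++ [MMMW21], and we use the low-rank reconstruction of [CW09]. That asymmetric noise reduces bias was shown for eigenvalue estimation in [CCF21]. Our lower bound is an indexing argument in the tradition of [CW09]. See [LW16] for related bounds on sketching the operator norm.

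**Contribution.** We replace the condition numbers in (1) by their square roots and remove $n$ and $p$ from the sketch size (Theorem 1 and Table 1). The variance components need not be known when the sketch is taken. We then show that the dependence on $d$, $q$, $\epsilon$ and $\kappa(\Gamma)$ is optimal among all linear sketches (Theorem 4). If the error must be free of condition numbers, the gain over projections is a factor of order $n/(q+\kappa(\Gamma)d)$ when this exceeds one. Theorem 4 shows that no gain is possible otherwise.

*Table 1: Numbers stored to guarantee (1) with constant probability.*

| Method | Sketch size |
|---|---|
| SRHT [TRZM18], corrected as in §2 | $\tilde O(nr/\epsilon^2)$ |
| Sparse projection [KW22] | $O(n^2\log n+n^2/\epsilon^2)$ |
| Ridge leverage sampling [CYD18, MLD26] | $\tilde O(nd/\epsilon^2)$ |
| Two-sided projection (Lemma 2 applied twice) | $O(qd/\epsilon^2+d^2/\epsilon^4)$ |
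| **This work** | $O((q+d)d/\epsilon^2)$ |

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\kappa(\cdot)$ for the condition number, and $\|v\|_M^2=v^\top Mv$. Constants in $O(\cdot)$ are universal, and $\tilde O(\cdot)$ hides logarithms. For a matrix $F$ with singular values $\sigma_i$, let
$$\operatorname{df}(F)=\sum_i\frac{\sigma_i^2}{1+\sigma_i^2}.$$
This quantity does not increase under multiplication by a contraction and is subadditive when matrices are stacked. By Weyl's inequalities, $\operatorname{df}(F_0+F_1)\le\operatorname{rank}F_0+\|F_1\|_F^2$.

**Organization.** Section 2 describes the model, Section 3 derives the estimator, and Section 4 gives the algorithms. Section 5 proves the upper and lower bounds, and Section 6 concludes.

## 2 Linear Mixed Models

The model is
$$y=X\beta+Z\gamma+c\mathbf 1+e,\qquad \gamma\sim N(0,\Lambda),\quad e\sim N(0,\sigma^2I),$$
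where $X\in\mathbb R^{n\times p}$ and $Z\in\mathbb R^{n\times q}$ has full column rank. Put $V=Z\Lambda Z^\top+\sigma^2I$. Under the prior $\beta\sim N(0,\Phi)$, with $\Phi$ diagonal and positive definite, the exact estimates $(\hat\beta,\hat c)$ minimize
$$\|\beta\|_{\Phi^{-1}}^2+\|y-X\beta-c\mathbf 1\|_{V^{-1}}^2.\tag{2}$$
Let $\Gamma=\Phi^{-1}+X^\top V^{-1}X$. We assume a known positive lower bound on $\sigma^2$ and choose units so that $\sigma^2\ge1$. This rescaling changes neither $\hat\beta$ nor $\Gamma$. Throughout, $d\ge1$ is a known upper bound on $\operatorname{df}(X\Phi^{1/2})$. The rank of $X$ is always such a bound.

**Computational challenges.** We first record linear measurements of $X$. From them we compute a dual vector $\alpha$, and one further product gives the estimate $\Phi X^\top\alpha$. The size of the sketch is the number of measurements. As usual, the random maps are not counted.

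The estimator of [TRZM18] omits the last product and takes values in the range of $\Phi^{1/2}\Pi^\top$, where $\Pi$ is the $s\times p$ SRHT. In that form it does not satisfy (1). Take $X=[I_n\ 0]$, $\Phi=I$, $V=I$ and $0\ne y\perp\mathbf 1$. The projection of $\hat\beta$ onto the range of $\Pi^\top$ has mean squared length $(s/p)\|\hat\beta\|^2$. With $n\ge4$ and $\epsilon=0.1$ fixed, the relative error therefore has lower limit at least one in probability as $p\to\infty$, whereas (1) is below $1/4$. The published proof inverts the singular matrix $\Pi^\top\Pi$. Dual recovery repairs the statement, and our comparisons are with the repaired version.

## 3 Approximate Estimators from Compressed Data

### 3.1 Fixed-effects coefficients

Fix a subspace $\mathcal U\subseteq\mathbb R^n$ of dimension $m$ that contains $\mathbf 1$ and the columns of $Z$. The main choice is $\mathcal U=\operatorname{span}(\mathbf 1,Z,y)$, for which $m\le q+2$. Let $U_1$ and $U_2$ be orthonormal bases of $\mathcal U\cap\mathbf 1^\perp$ and $\mathcal U^\perp$, and put
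$$B_i=U_i^\top X\Phi^{1/2},\qquad y_i=U_i^\top y,\qquad V_1=U_1^\top VU_1\succeq I.$$
Since $VU_2=\sigma^2U_2$, eliminating the intercept from (2) shows that $x=\Phi^{-1/2}\hat\beta$ minimizes
$$\|x\|^2+\|y_1-B_1x\|^2_{V_1^{-1}}+\sigma^{-2}\|y_2-B_2x\|^2.\tag{3}$$

The last term does not involve $\Lambda$, so it can be sketched before $\Lambda$ is known. For random matrices $S$ with $t$ rows and $\Pi$ with $s$ rows, define
$$C=\begin{pmatrix}B_1\\SB_2\end{pmatrix},\qquad A=\begin{pmatrix}A_1\\A_2\end{pmatrix}=C\Pi^\top,\qquad \bar y=\begin{pmatrix}y_1\\Sy_2\end{pmatrix},\qquad D=\begin{pmatrix}V_1&0\\0&\sigma^2I_t\end{pmatrix}.$$
The two-sided dual solution is $(D+AA^\top)^{-1}\bar y$. The expensive part to store is the $t\times s$ block $A_2$, since both $s$ and $t$ grow as $\epsilon^{-2}$.

### 3.2 Approximate kernel

In place of $A_2$ we store $A_2\Omega^\top$, $\Psi A_2$ and the vectors $G_j\operatorname{vec}(A_2)$, for independent random matrices $\Omega,\Psi,G_j$. With $Q$ an orthonormal basis for the range of $A_2\Omega^\top$, let
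$$\hat A_2=Q(\Psi Q)^\dagger\Psi A_2,\qquad E=A_2-\hat A_2.$$
By linearity the sketch determines $G_j\operatorname{vec}(E)$. It therefore determines the reconstructions
$$\operatorname{vec}(A_2^{(j)})=\operatorname{vec}(\hat A_2)+G_j^\top G_j\operatorname{vec}(E).$$
Let $A^{(j)}$ and $\hat A$ be $A$ with its lower block replaced by $A_2^{(j)}$ and $\hat A_2$, respectively. Our estimator is
$$\tilde a=\big(D+A^{(1)}A^{(2)\top}\big)^{-1}\bar y,\qquad \tilde\beta=\Phi X^\top\big(U_1\tilde a_1+U_2S^\top\tilde a_2\big),\tag{4}$$
where $\tilde a_1,\tilde a_2$ are the two blocks of $\tilde a$. Note that $\Phi^{-1/2}\tilde\beta=C^\top\tilde a$.

We will also use the augmented form
$$\mathcal M(A',A'')=\begin{pmatrix}D&A'\\-A''^\top&I\end{pmatrix},\qquad f=\begin{pmatrix}\bar y\\0\end{pmatrix}.$$
The upper part of $\mathcal M(A',A'')^{-1}f$ is $(D+A'A''^\top)^{-1}\bar y$. When $A'=A''$, the symmetric part of the matrix is at least $I$, so its inverse has norm at most one.

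## 4 Fast Computational Algorithms

Call a random matrix $S$ a *$(k,\eta,\delta)$-embedding* if, for every fixed $H$ with $\|H\|\le1$ and $\|H\|_F^2\le k$, with probability at least $1-\delta$,
$$\|H^\top(S^\top S-I)H\|\le\eta\quad\text{and}\quad\|SH\|_F^2\le(1+\eta)k.$$
A Gaussian map with $t$ rows has independent $N(0,1/t)$ entries. Any embedding that would not reduce the dimension is replaced by the identity. Lemma 1 justifies the row counts below.

### 4.1 Non-iterative algorithm of optimal size

**Algorithm 1.** The parameters are $\epsilon,\nu\in(0,1]$ and $\delta\in(0,1/2)$. Set $k=\lceil d+\log(1/\delta)\rceil$, $\eta=\epsilon/22$ and $\delta_0=\delta/12$.

1. Draw a Gaussian $(k,\eta\sqrt\nu,\delta_0)$-embedding $S$ with $t=O(k/(\nu\epsilon^2))$ rows.
2. Draw a $(6k,\eta,\delta_0)$-embedding $\Pi$ with $s=O(k/\epsilon^2)$ rows, formed by an SRHT followed by a Gaussian map.
3. Draw a Gaussian $(30k,\frac1{10},\delta_0)$-embedding $\Omega$ with $k'=O(k)$ rows, and a Gaussian $(k'+34k,\frac1{10},\delta_0)$-embedding $\Psi$ with $O(k)$ rows.
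4. Draw Gaussian maps $G_1,G_2$ with $N=\lceil c_0k^2/(\nu\epsilon^2)\rceil$ rows, for a large universal constant $c_0$.
5. Store $A_1$, $A_2\Omega^\top$, $\Psi A_2$, $G_1\operatorname{vec}(A_2)$ and $G_2\operatorname{vec}(A_2)$. If these exceed $ns$ numbers, store $A$ instead and set $A^{(1)}=A^{(2)}=A$.
6. Given $y$, $\Lambda$ and $\sigma^2$, return (4).

The SRHT and the final product take $O(np\log p)$ time. With $U_1,U_2$ kept in Householder form, the remaining work is $n\cdot\operatorname{poly}(m,k,1/\epsilon,1/\nu)$.

### 4.2 Fast iteration with hashed measurements

The dense maps $G_j$ can be avoided at the price of logarithmic factors.

**Algorithm 2.** Follow Algorithm 1 with $k=\lceil d\rceil$ and $\delta_0=1/100$, taking $S$ and $\Pi$ to be SRHTs. Use $L=O(\log(2/(\epsilon\nu)))$ independent CountSketch matrices $G_j$ [CCFC02], each with $N=\lceil c_0k(s+t+k/(\nu\epsilon^2))\rceil$ rows. Each column of $G_j$ has one random sign in a uniformly random position. With $\hat{\mathcal M}=\mathcal M(\hat A,\hat A)$, compute
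$$z_1=\hat{\mathcal M}^{-1}f,\qquad z_{j+1}=z_j+\hat{\mathcal M}^{-1}\big(f-\mathcal M(A^{(j)},A^{(j)})z_j\big),\quad j=1,\dots,L.$$
Use the upper part of $z_{L+1}$ as $\tilde a$ in (4). If $A$ is stored in full, take every $A^{(j)}=A$.

## 5 Theoretical Guarantees

As in [TRZM18], we compare the approximate estimate with the exact minimizer of (2). All probabilities refer to the sketch.

**Theorem 1 (Fixed-effects norm error).** *Algorithm 1 stores*
$$O\Big(\frac{k}{\epsilon^2}\min\Big\{n,\ m+\frac k\nu\Big\}\Big),\qquad k=\lceil d+\log(1/\delta)\rceil,$$
*linear measurements of $X$. For each fixed $y$, $\Lambda\succeq0$ and $\sigma^2\ge1$, with probability at least $1-\delta$,*
$$\|\tilde\beta-\hat\beta\|_{\Phi^{-1}}^2\le\epsilon^2\Big(\|\hat\beta\|_{\Phi^{-1}}^2+\frac{\nu}{\sigma^2}\operatorname{dist}(y-X\hat\beta,\mathcal U)^2\Big).\tag{5}$$
*In particular, let $p>n$ and $\mathcal U=\operatorname{span}(\mathbf 1,Z,y)$.*

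*(a) With $\nu=1$, the size is $O((q+k)k/\epsilon^2)$ and*
$$\|\tilde\beta-\hat\beta\|\le\epsilon\sqrt{\kappa(\Phi)\kappa(\Gamma)}\,\|\hat\beta\|.$$

*(b) If $\Phi=I$, $\kappa(\Gamma)\le\kappa$ and $\nu=1/\kappa$, the size is $O(k\min\{n,q+\kappa k\}/\epsilon^2)$ and $\|\tilde\beta-\hat\beta\|\le\sqrt2\,\epsilon\|\hat\beta\|$.*

The proof uses one known result on embeddings and two consequences of it, which follow by standard arguments.

**Lemma 1 ([CNW16]).** *Let $\eta,\delta\in(0,1/2)$. A Gaussian map with $O((k+\log\frac1\delta)/\eta^2)$ rows is a $(k,\eta,\delta)$-embedding. So is an SRHT with $O((k+\log\frac1{\eta\delta})\log\frac k\delta/\eta^2)$ independently sampled rows.*

More precisely, [CNW16] shows for both families that $\mathbb E\|U^\top S^\top SU-I\|^\ell\le(\eta/2)^\ell\delta/2$ for some $\ell\ge2$ and all $U$ with $2k$ orthonormal columns, and deduces the spectral inequality. The Frobenius inequality follows from the same moment bound for single vectors, by Minkowski's and Markov's inequalities.

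If $S_1,S_2$ are independent $(k,\eta,\delta)$-embeddings, then $S_2S_1$ is a $(k,3\eta,2\delta)$-embedding. To see this, apply $S_2$ to $S_1H/\sqrt{1+\eta}$. This covers the map $\Pi$ of Algorithm 1.

**Lemma 2 (One projection).** *Let $D_0\succeq I$, $\operatorname{df}(F)\le k$ and $k\ge1$, and let $S$ be a $(k,\eta,\delta)$-embedding with $\eta\le1/4$. Let $v$ minimize $\|v\|_{D_0}^2-2g^\top v+\|Fv-b\|^2$, and let $v'$ minimize the same function with last term $\|S(Fv-b)\|^2$. Put $\rho=Fv-b$. With probability at least $1-\delta$,*
$$\|v'-v\|_{D_0+F^\top F}\le4\eta\|\rho\|,\qquad\|S(Fv'-b)\|\le3\|\rho\|,$$
$$I+F^\top S^\top SF\succeq\tfrac12(I+F^\top F),\qquad\operatorname{df}(SF)\le5k.$$

*Proof.* Let $H=F(I+F^\top F)^{-1/2}$. Apply the embedding property to $[H,\ \rho/\|\rho\|]/\sqrt2$, with a zero last column if $\rho=0$. This gives
$$\|H^\top(S^\top S-I)H\|\le2\eta,\qquad\|H^\top(S^\top S-I)\rho\|\le2\eta\|\rho\|,$$
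as well as $\|S\rho\|^2\le\frac32\|\rho\|^2$ and $\|SH\|_F^2\le\frac52k$. The first inequality implies the third claim. Hence $\operatorname{df}(SF)\le2\|SH\|_F^2\le5k$.

Put $\Delta=v'-v$ and $M=D_0+F^\top F\succeq I+F^\top F$. Subtracting the normal equations gives
$$(D_0+F^\top S^\top SF)\Delta=-F^\top(S^\top S-I)\rho.$$
The inner product with $\Delta$ yields $\frac12\|\Delta\|_M^2\le2\eta\|\Delta\|_M\|\rho\|$, which is the first claim. Finally, $\|S(\rho+F\Delta)\|\le\sqrt{3/2}\,(\|\rho\|+\|\Delta\|_M)\le3\|\rho\|$. ∎

**Lemma 3 (Low-rank part).** *If $\operatorname{df}(A_2)\le30k$, then $\|E\|\le1/2$ and $\|E\|_F^2=O(k)$ with probability at least $1-2\delta_0$.*

*Proof.* Let $Y=A_2\Omega^\top$ and $R=(I-QQ^\top)A_2$. The embedding property of $\Omega$, applied to $A_2^\top(I+A_2A_2^\top)^{-1/2}$, gives
$$I+YY^\top\succeq\tfrac9{10}(I+A_2A_2^\top).$$
Restricting to the orthogonal complement of the range of $Y$ shows that $\|R\|\le1/3$. Since $I-QQ^\top\preceq(I+YY^\top)^{-1}$, we also have $\|R\|_F^2\le\frac{10}9\operatorname{df}(A_2)\le34k$.

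Because $Q^\top R=0$, the matrix $[Q,R]$ has norm at most one. The embedding property of $\Psi$ then gives
$$Q^\top\Psi^\top\Psi Q\succeq\tfrac9{10}I,\qquad\|Q^\top\Psi^\top\Psi R\|\le\tfrac1{10},\qquad\|\Psi R\|_F^2=O(k).$$
Thus $E=R-Q(\Psi Q)^\dagger\Psi R$ has norm at most $\frac13+\frac19$ and squared Frobenius norm $O(k)$. ∎

The next result is the central step. It says that reconstruction noise of constant spectral norm has only a small effect on $C^\top\tilde a$.

**Theorem 2 (Kernel from two reconstructions).** *Fix $C$, $A$ and $E$ such that*
$$\operatorname{df}(C)\le6k,\quad I+AA^\top\succeq\tfrac12(I+CC^\top),\quad\|E\|\le\tfrac12,\quad\|E\|_F^2=O(k).\tag{6}$$
*Let $a=(D+AA^\top)^{-1}\bar y$, with blocks $a_1,a_2$. Let $G_1,G_2$ be independent Gaussian maps with $N$ rows, where $N/(k(s+t+k))$ exceeds a sufficiently large constant. With probability at least $1-8\delta_0$, the inverse in (4) exists and*
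$$\|C^\top(\tilde a-a)\|=O\big(k/\sqrt N\big)\,\big(\|a_2\|+\|A^\top a\|\big).$$

*Proof.* Write $\mathcal M=\mathcal M(A,A)$, $z=\mathcal M^{-1}f=(a_1,a_2,A^\top a)$ and $\mathcal F=[C^\top,\ 0]$. Let $P_0$ project onto the last two of the three blocks of $z$.

With $R=(D+AA^\top)^{-1}$ we have $\mathcal F\mathcal M^{-1}=C^\top R\,[I,\ -A]$. Its product with its transpose is
$$C^\top R(I+AA^\top)RC\preceq C^\top RC\preceq2C^\top(I+CC^\top)^{-1}C.$$
Consequently,
$$\|\mathcal F\mathcal M^{-1}\|^2\le2,\qquad\|\mathcal F\mathcal M^{-1}\|_F^2\le12k.\tag{7}$$

We next describe the noise. Assume $E\ne0$, since otherwise $\tilde a=a$. Put $u=\operatorname{vec}(E)/\|E\|_F$ and $\chi_j=\|G_ju\|$. As $G_j(I-uu^\top)$ is independent of $G_ju$, we may write
$$G_j^\top G_ju=\chi_j^2u+\frac{\chi_j}{\sqrt N}(I-uu^\top)\operatorname{vec}(W_j).$$
Here $W_1,W_2$ are $t\times s$ matrices of standard normals, and $W_1,W_2,\chi_1,\chi_2$ are independent. Thus
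$$A_2^{(j)}-A_2=\tau_jW_j+\xi_jE,\qquad\tau_j=\frac{\chi_j\|E\|_F}{\sqrt N},\qquad\xi_j=\chi_j^2-1-\frac{\chi_ju^\top\operatorname{vec}(W_j)}{\sqrt N}.$$
Recall that $\log(1/\delta_0)=O(k)$. The usual tail bounds for a chi-squared variable, a normal variable and the norm of a Gaussian matrix show that, with probability at least $1-6\delta_0$,
$$\tau_j,\ |\xi_j|=O(\sqrt{k/N}),\qquad\|W_j\|=O(\sqrt{s+t+k}),\qquad j=1,2.\tag{8}$$

Write $\mathcal M(A^{(1)},A^{(2)})=\mathcal M+\mathcal N+\mathcal X$, where
$$\mathcal N(v_1,v_2,v_3)=(0,\ \tau_1W_1v_3,\ -\tau_2W_2^\top v_2)$$
and $\mathcal X$ is defined in the same way from $\xi_1E$ and $\xi_2E$. On the event (8), $\|\mathcal N\|\le1/4$ and $\|\mathcal X\|=O(\sqrt{k/N})\le1/4$. Hence $\tilde z=(\mathcal M+\mathcal N+\mathcal X)^{-1}f$ exists. The identity $\tilde z-z=-\mathcal M^{-1}(\mathcal N+\mathcal X)P_0\tilde z$ gives
$$\|P_0\tilde z\|\le2\|P_0z\|.\tag{9}$$

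Now let $P$ project onto the span of $(0,a_2,0)$ and $(0,0,A^\top a)$, and put $\mathcal N'=\mathcal N(I-P)$. Then $\mathcal N'z=0$, so
$$\mathcal F(\tilde z-z)=-\mathcal Y(\mathcal NP+\mathcal X)P_0\tilde z,\qquad\mathcal Y=\mathcal F(\mathcal M+\mathcal N')^{-1}.\tag{10}$$
Whenever $\|\mathcal N'\|\le1/4$, the factorization $\mathcal Y=\mathcal F\mathcal M^{-1}(I+\mathcal N'\mathcal M^{-1})^{-1}$ and (7) give $\|\mathcal Y\|=O(1)$ and $\|\mathcal Y\|_F=O(\sqrt k)$.

The matrix $\mathcal NP$ involves only the action of $W_1$ on $A^\top a$ and of $W_2^\top$ on $a_2$. The matrix $\mathcal N'$ involves only their actions on the orthogonal complements. Since $W_1$ and $W_2$ are independent Gaussian matrices, $\mathcal NP$ is independent of $\mathcal N'$ given $\tau_1,\tau_2$. This is where two reconstructions are needed.

Condition on $\tau_1,\tau_2$ and $\mathcal N'$, with $\|\mathcal N'\|\le1/4$. The matrix $\mathcal N$ sends each of the at most two unit vectors defining $P$ to $\tau_j$ times a standard normal vector supported on one block. By Gaussian concentration, with probability at least $1-2\delta_0$,
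$$\|\mathcal Y\mathcal NP\|\le(\tau_1+\tau_2)\big(\|\mathcal Y\|_F+\|\mathcal Y\|\sqrt{2\log(1/\delta_0)}\big).$$
On the event (8) this is $O(k/\sqrt N)$, and so is $\|\mathcal Y\mathcal X\|$. Substituting these bounds and (9) into (10) proves the claim. ∎

*Proof of Theorem 1.* The stored matrices have $O(ms+k(s+t)+N)$ entries, and never more than $ns$. This gives the size bound. For the error, put
$$\varrho=\frac{\|y_2-B_2x\|}\sigma=\frac{\operatorname{dist}(y-X\hat\beta,\mathcal U)}\sigma,\qquad \mathcal R=\|x\|+\sqrt\nu\,\varrho.$$
We follow the three reductions in order, conditioning each time on the earlier ones.

First let $a^C=(D+CC^\top)^{-1}\bar y$ and $x^C=C^\top a^C$. The vector $x^C$ minimizes (3) with its last term sketched by $S$, and $a^C_2=\sigma^{-2}S(y_2-B_2x^C)$. Multiply (3) by $\sigma^2$ and apply Lemma 2 with $F=B_2$, $b=y_2$ and $D_0=\sigma^2(I+B_1^\top V_1^{-1}B_1)$. We obtain
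$$\|x^C-x\|\le4\eta\sqrt\nu\,\varrho,\qquad\|a_2^C\|\le3\varrho,\qquad\operatorname{df}(C)\le k+5k.$$
In particular, $\|x^C\|\le\mathcal R$.

Next apply Lemma 2 to $\Pi$, with $F=C^\top$, $b=0$, $D_0=D$, $g=\bar y$ and $6k$ in place of $k$. The two minimizers are $a^C$ and $a$, and $\rho=x^C$. Therefore
$$\|C^\top a-x^C\|\le4\eta\mathcal R,\qquad\|a-a^C\|\le\mathcal R,\qquad\|A^\top a\|\le3\mathcal R.$$
Moreover, $I+AA^\top\succeq\frac12(I+CC^\top)$ and $\operatorname{df}(A_2)\le30k$. Together with Lemma 3, this establishes (6).

Finally, $\sqrt\nu\,(\|a_2\|+\|A^\top a\|)\le\sqrt\nu\,(3\varrho+4\mathcal R)\le7\mathcal R$. For $c_0$ large enough, Theorem 2 gives $\|C^\top(\tilde a-a)\|\le7\eta\mathcal R$. This term is zero if $A$ is stored in full. Adding the three errors,
$$\|C^\top\tilde a-x\|\le15\eta\mathcal R\le\epsilon\sqrt{\|x\|^2+\nu\varrho^2},$$
which is (5). The failure probability is at most $(1+1+2+8)\delta_0=\delta$.

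If $y\in\mathcal U$, then $\varrho^2\le\hat\beta^\top X^\top V^{-1}X\hat\beta$, because $V^{-1}\succeq\sigma^{-2}U_2U_2^\top$. For $\nu=1$, (5) therefore gives
$$\|\tilde\beta-\hat\beta\|^2\le\epsilon^2\|\Phi\|\,\|\Gamma\|\,\|\hat\beta\|^2.$$
When $p>n$, a null vector of $X$ shows that $\lambda_{\min}(\Gamma)\le\|\Phi^{-1}\|$. Hence $\|\Gamma\|\le\kappa(\Gamma)\|\Phi^{-1}\|$, which proves (a). For $\Phi=I$ the same inequality gives $\varrho^2\le\kappa\|\hat\beta\|^2$, which proves (b). ∎

The term $q$ is the price of choosing $\Lambda$ after sketching. If $V$ is known beforehand, we multiply the model by $V^{-1/2}$ and take $q=0$. The proof is unchanged with $V^{-1/2}\mathbf 1$ as the intercept vector, and part (a) then needs only $O(k^2/\epsilon^2)$ numbers.

The variance components may be estimated by any procedure independent of the sketch. They may also be selected, using the same sketch, from a fixed grid of $M$ candidates. A union bound then adds $\log M$ to $k$. If $y$ is unavailable at sketching time, the bracket in (5) is still at most the minimum of (2).

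**Theorem 3 (Error of the fast iteration).** *Let $d\le n$. Algorithm 2 satisfies (5) with probability at least $0.9$. It stores $\tilde O(d\min\{n,m+d/\nu\}/\epsilon^2)$ numbers and runs in time*
$$O(np\log p)+\tilde O\big(n(m+d)(m+d/\epsilon^2)\big).$$

*Proof.* The first two reductions and Lemma 3 fail with probability at most $0.04$. It remains to replace Theorem 2, whose notation we keep.

Put $\mathcal E=\mathcal M-\hat{\mathcal M}$ and $\mathcal N_j=\mathcal M(A^{(j)},A^{(j)})-\mathcal M$. For a CountSketch matrix, $v^\top(G_j^\top G_j-I)w$ has mean zero and variance at most $2\|v\|^2\|w\|^2/N$. Hence $\mathbb E\mathcal N_j=0$ and, for every fixed matrix $Y$ and vector $v$,
$$\mathbb E\|Y\mathcal N_jv\|^2\le\tau^2\|YP_0\|_F^2\|P_0v\|^2,\qquad\tau^2=2\|E\|_F^2/N.\tag{11}$$
For large $c_0$ we have $\tau^2(s+t)\le1/8$.

The vectors $r_j=\hat{\mathcal M}(z_j-z)$ satisfy
$$r_1=\mathcal Ez,\qquad r_{j+1}=-\mathcal E\hat{\mathcal M}^{-1}r_j-\mathcal N_jz_j,$$
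where $\|\mathcal E\hat{\mathcal M}^{-1}\|\le1/2$ and $\|r_1\|\le\|P_0z\|/2$. Since $\mathcal N_j$ is independent of $z_j$, (11) gives
$$\mathbb E\|r_{j+1}\|^2\le\tfrac14\mathbb E\|r_j\|^2+\tfrac14\big(\|P_0z\|^2+\mathbb E\|r_j\|^2\big).$$
By induction $\mathbb E\|r_j\|^2\le\|P_0z\|^2$, and so $\mathbb E\|P_0z_j\|^2\le4\|P_0z\|^2$.

By (7), the matrix $\mathcal F\hat{\mathcal M}^{-1}=\mathcal F\mathcal M^{-1}(I+\mathcal E\hat{\mathcal M}^{-1})$ has norm $O(1)$ and squared Frobenius norm $O(k)$. Unroll the recursion. Its noise terms are martingale differences, so (11) yields
$$\mathbb E\|\mathcal F(z_{L+1}-z)\|^2=O\Big(4^{-L}+k\tau^2\sum_{i\ge0}4^{-i}\Big)\|P_0z\|^2.$$
Our choices of $L$ and $N$ make this at most $\eta^2\nu\|P_0z\|^2/20$. Markov's inequality supplies the third error bound with failure probability $0.05$.

The size is $O(ms+k(s+t)+LN)$, capped at $ns$. Apart from the SRHT of $X$ and the final product, the change of basis costs $O(nm(m+s))$. Applying $S$, forming $\hat A_2$ and hashing cost $\tilde O(nsk)$, since $t\le n$. As $\hat A$ has rank $O(m+k)$, the Woodbury identity performs all solves in $\tilde O((n+s)(m+k)^2)$ time. ∎

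Our last result applies to arbitrary linear measurements and arbitrary decoding. It covers both dual estimators and estimators that never revisit $X$.

**Theorem 4 (Lower bound for linear sketches).** *There is a universal $c>0$ with the following property. Let $\Phi=I$, $\sigma^2=1$, $d\ge3$, $\kappa\ge20$, $n\ge2d$, $0\le q<n$, $\epsilon\le c$ and $p\ge d/\epsilon^2$. There are $y$ and $Z$ for which the following holds.*

*Suppose an algorithm draws a random linear map $\mathcal L:\mathbb R^{n\times p}\to\mathbb R^N$, which may depend on $y$ and $Z$. From $\mathcal L$, $\mathcal L(X)$, $y$, $Z$ and $\Lambda$ it computes $\alpha\in\mathbb R^n$ and $\beta_0\in\mathbb R^p$. Suppose that*
$$\|X^\top\alpha+\beta_0-\hat\beta\|\le\epsilon\|\hat\beta\|$$
*with probability at least $0.9$, for each $X$ and $\Lambda\succeq0$ with $\operatorname{df}(X)\le d$ and $\kappa(\Gamma)\le\kappa$. Then*
$$N\ge\frac{c\,d}{\epsilon^2}\min\{n,\ q+\kappa d\}.$$
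*If $\mathcal L$ is drawn independently of $y$ and the guarantee holds for each $y$, then $N\ge c\,nd/\epsilon^2$.*

*Proof.* The idea is to make a few coordinates of $\hat\beta$ reveal a randomly chosen piece of a Gaussian block of $X$.

Let $c_1=10^{-8}$, and assume $\epsilon\le c_1$. Put $h=\lfloor d/3\rfloor$, $b=\lfloor c_1^2/\epsilon^2\rfloor$ and $p'=hb$. Index rows by an orthonormal basis $e_0,\dots,e_{n-2}$ of $\mathbf 1^\perp$, and let $Z=[e_0,\dots,e_{q-1}]$. All data will lie in $\mathbf 1^\perp$, so $\hat c=0$.

*The instance.* For an integer $\ell\in[h,n/2]$ specified below, put $\lambda=c_1h/\ell$. Let $G$ have independent rows $g_1,\dots,g_\ell\sim N(0,(\lambda/p')I_{p'})$. Place it in rows $1,\dots,\ell$ and the first $p'$ columns of $X$. Split these columns into $b$ groups of size $h$. Independently of $G$, choose a uniformly random pair consisting of a row $i\in\{1,\dots,\ell\}$ and a group $J$.

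Write $v\in\mathbb R^{p'}$ for the first $p'$ coefficients and $\zeta\in\mathbb R^h$ for the next $h$. Give $X$ a further $h$ rows whose fitted values are $v_J+\zeta$. Complete the instance in one of three ways, with all unspecified entries zero.

1. If $q\le\kappa d$, let $\theta^2=\kappa/20$ and $\ell=\lfloor\min\{n/2,\theta^2h\}\rfloor$. Take $y=e_0$ and $\Lambda=0$, and give $X$ one more column, $\theta(e_0+e_i)$.
2. If $q>\kappa d$, let $\theta=1$ and $\ell=\lfloor\min\{n/2,q-1\}\rfloor$. Take $y=e_0$ and $Z\Lambda Z^\top=(e_0+e_i)(e_0+e_i)^\top$.
3. For the last assertion, let $\ell=\lfloor n/2\rfloor$, $y=-e_i$ and $\Lambda=0$.

The construction uses at most $\ell+h+1\le n-1$ rows and $p'+h+1\le p$ columns. In each case it suffices to prove $N>c_1\ell p'$. Suppose instead that $N\le c_1\ell p'$.

We have $\mathbb E\|G\|_F^2=c_1h$ and $\mathbb E\|G\|\le\sqrt{\lambda/p'}\,(\sqrt\ell+\sqrt{p'})\le2\sqrt{c_1}$. With probability at least $0.98$, therefore, $\|G\|_F^2\le h$ and $\|G\|\le1$. On this event $\operatorname{df}(X)\le2h+1\le d$. Also $\|X\|\le4\theta$ in case 1 and $\|X\|\le4$ otherwise, so $\kappa(\Gamma)\le1+\|X\|^2\le\kappa$. By averaging, we can fix the algorithm's randomness so that it succeeds on the random instance with probability at least $0.88$.

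*The exact solution.* In cases 1 and 2, minimizing (2) amounts to minimizing
$$(1-\theta\gamma)^2+\gamma^2+(g_i^\top v+\theta\gamma)^2+\sum_{l\ne i}(g_l^\top v)^2+\|v_J+\zeta\|^2+\|\zeta\|^2+\|v\|^2.$$
The scalar $\gamma$ is a fixed effect in case 1 and a random effect in case 2. Put $T=\sum_{l\ne i}g_lg_l^\top$ and $M=I+\frac12P_J$, where $P_J$ projects onto the coordinates in $J$. The stationarity conditions give
$$\zeta=-v_J/2,\qquad v=-w(M+T)^{-1}g_i,\qquad w=\frac{\omega}{1+\omega+\psi},\qquad\theta\gamma=\omega(1-w),$$
where $\omega=\theta^2/(1+\theta^2)$ and $\psi=g_i^\top(M+T)^{-1}g_i$. In case 3 the formulas for $\zeta$ and $v$ hold with $w=1/(1+\psi)$.

With probability at least $0.99$, $\|g_i\|^2\le100\lambda\le1$. Then $1/5\le w\le1$ in all three cases. In case 1 we also have $\gamma^2\le\theta^{-2}\le\lambda/c_1$. Hence, on this event,
$$\|\hat\beta\|^2\le2\lambda/c_1.\tag{12}$$

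The resolvent identity gives
$$\zeta=\frac w3(G_{i,J}+\Delta),\qquad\|\Delta\|\le\tfrac32\|TM^{-1}g_i\|.$$
The Wishart matrix $T$ is independent of $g_i$, and $\mathbb ET^2=(\lambda/p')^2(\ell-1)(\ell+p')I$. Writing $\mu^2=\lambda/b=\mathbb E\|G_{i,J}\|^2$, we find
$$\mathbb E\|TM^{-1}g_i\|^2\le\lambda\cdot\frac{\lambda\ell}{p'}\Big(\frac{\lambda\ell}{p'}+\lambda\Big)\le2c_1^2\mu^2.$$
By Markov's inequality, $\|\Delta\|\le\sqrt{c_1}\,\mu$ with probability at least $0.99$.

*The information in the sketch.* Reveal $i$ and $J$ to the algorithm. Its observations are then determined by $i$, $J$ and the orthogonal projection $\bar G$ of $G$ onto a fixed space of matrices of dimension at most $N$. Averaging over $i$ and $J$ gives
$$\mathbb E\|\bar G_{i,J}\|^2\le\frac{N\lambda}{p'\ell b}\le c_1\mu^2.$$
Thus $\|\bar G_{i,J}\|\le10\sqrt{c_1}\,\mu$ with probability at least $0.99$.

Let $\tilde\zeta$ be the $\zeta$-coordinates of $X^\top\alpha+\beta_0$. The corresponding columns of $X$ do not involve $G$, so $\tilde\zeta$ is a function of $(\bar G,i,J)$. Given these variables, $\xi=(G-\bar G)_{i,J}$ is a centered Gaussian vector. Therefore
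$$\Pr(\tilde\zeta^\top\xi>0)\le1/2.\tag{13}$$

On the other hand, the bound $\Pr(\chi_h^2\le10^{-4}h)\le(10^{-4}e)^{h/2}$ shows that $\|G_{i,J}\|\ge\mu/100$ with probability at least $0.98$. The algorithm succeeds and all the preceding events hold with probability at least $0.83$. In that case (12) gives $\|\tilde\zeta-\zeta\|\le\sqrt{2c_1}\,\mu$, and so
$$\Big\|\frac3w\tilde\zeta-\xi\Big\|\le(15\sqrt2+1+10)\sqrt{c_1}\,\mu<0.004\mu,\qquad\|\xi\|\ge0.009\mu.$$
These inequalities force $\tilde\zeta^\top\xi>0$, contradicting (13). ∎

For constant $\delta$, Theorem 4 matches Theorem 1(b) up to a constant factor. It also shows that the power of $\kappa(\Gamma)$ in Theorem 1(a) cannot be lowered at that sketch size, and that a relative bound with size independent of $n$ must use $y$ when sketching.

The construction also separates our sketch from projections. For $q=0$ and $\kappa=20$, the hard matrices occupy a fixed set of $2h+1\le d$ rows. An oblivious projection $X\Pi^\top$ of width $s$ therefore provides at most $ds$ independent measurements of them. Hence $s=\Omega(d/\epsilon^2)$ however the projection is decoded, and it stores $\Omega(nd/\epsilon^2)$ numbers. Algorithm 1 needs $O(d^2/\epsilon^2)$ on the same class.

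## 6 Conclusions

The fixed effects of an LMM can be recovered from a linear sketch whose size depends on neither the number of observations nor the number of covariates. For an isotropic prior and constant failure probability, the optimal size is $\Theta(d\min\{n,q+\kappa d\}/\epsilon^2)$. The results are theoretical, and we have not optimized their constants. The lower bound in $q$ uses an unrestricted $\Lambda$, and it remains open how far this term can be reduced when $\Lambda$ consists of repeated diagonal blocks.
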